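\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\kk}{\boldsymbol{k}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\his}{h_{\mathrm{IS}}}
\newcommand{\cF}{\mathcal{F}}

\title{An elementary proof of the $n^{-3/2+\varepsilon}$ rate for scrambled nets\\ with heavy-tailed importance sampling}
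\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be a standard normal vector in $\R^d$, and let $h$ and its mixed first-order derivatives be continuous and of size $O(\exp\{M|\x|^2\})$ with $M<1/2$. Ouyang, Wang and He proved that scrambled nets, combined with importance sampling from a product of $t$-distributions, estimate $\E[h(W)]$ with root mean squared error $O(n^{-3/2+\varepsilon})$. Their proof truncates the integrand and then quotes Owen's variance bound for scrambled nets. We give a short proof from the definitions, which uses no truncation, no Haar or Walsh expansion and no gain coefficients. The main observation is that the local discrepancies of a scrambled net at two points become independent once the scrambling is revealed as far as the first digit at which the points differ in each coordinate. For fixed dimension and net parameters, the resulting mean squared error is $O(n^{-3}(\log n)^{d-1})$, for any positive degrees of freedom. We also recover their importance sampling bounds for general product proposals and for deterministic points.
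\end{abstract}

\section{Introduction}\label{sec:intro}

Quasi-Monte Carlo (QMC) rules average an integrand over evenly spread points of $[0,1]^d$. Scrambled nets \cite{owen1995} are a randomized version (RQMC), and for smooth integrands their mean squared error (MSE) is $O(n^{-3}(\log n)^{d-1})$ \cite{owen1997b,owen2008}. An expectation $\E[h(W)]$ with $W\sim N(0,I_d)$ and $h$ unbounded does not fit this theory directly, because inverting the normal distribution function produces singularities on the boundary of the cube.

Importance sampling (IS) offers another way to reach the cube. Let $\varphi$ be the density of $W$. Let $\tau$ be a random vector with density $g(\x)=\prod_{j=1}^d g_j(x_j)>0$, and let $F$ apply the distribution function $F_j$ of $g_j$ to the $j$th coordinate. The IS estimator is
\begin{equation}\label{eq:estimator}
\widehat I_n(\his)=\frac1n\sum_{i=1}^n \his\circ F^{-1}(\y_i),\qquad \his=\varphi\,\frac hg .
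\end{equation}

Owen \cite{owen2006} and He, Zheng and Wang \cite{he2023} obtained error rates up to $O(n^{-1+\varepsilon})$ for singular integrands under a boundary growth condition. Ouyang, Wang and He \cite{owh} showed that a heavy-tailed proposal does better. Suppose that $h$ and its mixed first-order derivatives are continuous and bounded by $Be^{M|\x|^2}$ with $M<1/2$, and that $g_j$ is a $t$-density with $\nu_j\ge3$ degrees of freedom. Their main theorem states that \eqref{eq:estimator} with a scrambled net has MSE $O(n^{-3}(\log n)^{(\nu+2)d})$, where $\nu=\max_j\nu_j$. The proof composes $\his$ with a smoothed projection onto a box, applies Owen's variance bound to the result, and tunes the size of the box against the projection error.

There is a shorter route, which is to check by the chain rule that $\his\circ F^{-1}$ is already smooth on the cube and then to quote Owen's bound. Changes of variables that regularize an integrand are studied by Basu and Owen \cite{basu2016}, Kritzer et al.\ \cite{kritzer} and Pan, Ouyang and He \cite{pan2025,pan2026}. Liu \cite{liu2024} instead estimates Walsh coefficients directly from a boundary growth condition. In every route known to us, the rate $n^{-3/2+\varepsilon}$ for scrambled nets comes from their spectral theory \cite{owen1997a,owen1997b,owen2008,dick2010}. That theory expands the integrand in a Haar or Walsh series, shows that the components are uncorrelated, bounds the gain coefficients of the net, and estimates the decay of the components.

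In this paper we remove both the projection and the spectral theory. The proof has three steps.
\begin{enumerate}
\item Since $\his$ decays at infinity, the error is a single integral $\int w(\z)\Delta(\z)\,d\z$, where $\Delta$ is the local discrepancy of the points and $w$ is square integrable.
\item Given $\z$ and $\z'$, reveal the scrambling as far as the first digit at which they differ in each coordinate. Then $\Delta(\z)$ and $\Delta(\z')$ are independent, and counting boxes bounds their conditional means. In particular, they are uncorrelated unless $\z$ and $\z'$ lie in a common elementary interval of volume $O(1/n)$.
\item The inequality $2|w(\z)w(\z')|\le w(\z)^2+w(\z')^2$ turns this into the MSE bound.
\end{enumerate}
This gives the MSE $O(n^{-3}(\log n)^{d-1})$ for the same integrands and all $\nu_j>0$. We also derive the other IS error rates of \cite[Section 5]{owh}, without the moment condition on $\tau$ assumed there. The separate results of \cite[Section 4]{owh} on sampling without IS are not considered.

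The smaller logarithmic factor is also available by the chain rule route, so our contribution is the proof, and specifically step 2, which we have not seen elsewhere. Step 1 is the identity of Hlawka \cite{hlawka} and Zaremba \cite{zaremba} without its boundary terms, and step 3 is Schur's test. Bansal and Jiang \cite{bansal} exploit cancellation in the same identity for a different random point set, using Fourier analysis. Hickernell and Yue \cite{hickernell} study mean square discrepancies of scrambled nets. Sorting pairs by their common leading digits is standard in the study of pairs of sample points \cite{owen1997a,wiart}, whereas we apply it to pairs of arguments of $\Delta$. The box count is a variant of the classical discrepancy estimate for nets (see \cite{niederreiter}). Everything that the theorems need is proved below.

Section~\ref{sec:pre} recalls nets and scrambling. Section~\ref{sec:growth} derives the error formula from the growth condition. Section~\ref{sec:cov} carries out steps 2 and 3. Section~\ref{sec:is} deduces the convergence rates, and Section~\ref{sec:conclusion} closes the paper.

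\section{Preliminaries}\label{sec:pre}

Vectors are set in bold, $|\x|$ is the Euclidean norm, and inequalities between vectors hold coordinatewise. We write $y_{ij}$ for the $j$th coordinate of $\y_i$. For $\uu\subseteq 1{:}d=\{1,\dots,d\}$, the operator $\partial^{\uu}$ differentiates once in each coordinate of $\uu$. For a vector $\kk$ of nonnegative integers, $|\kk|_1=k_1+\dots+k_d$. We always take $n\ge2$.

\subsection{Nets and discrepancy}

The \emph{local discrepancy} of $\y_1,\dots,\y_n\in[0,1]^d$ is
\[
\Delta(\z)=\frac1n\sum_{i=1}^n\one\{\y_i<\z\}-\prod_{j=1}^d z_j,\qquad \z\in[0,1]^d,
\]
and the star discrepancy is $D_n^*=\sup_{\z}|\Delta(\z)|$. We speak of \emph{low-discrepancy point sets} when $D_n^*=O(n^{-1}(\log n)^{d-1})$.

Fix an integer base $b\ge2$. An \emph{elementary interval of shape $\kk$} is a box $\prod_{j}[c_jb^{-k_j},(c_j+1)b^{-k_j})$ with integers $0\le c_j<b^{k_j}$. Its volume is $b^{-|\kk|_1}$.

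\begin{definition}
Let $0\le t\le m$ and $1\le\lambda<b$ be integers, and put $q=m-t$. A \emph{$(\lambda,t,m,d)$-net} in base $b$ consists of $n=\lambda b^m$ points of $[0,1)^d$ such that
\begin{equation}\label{eq:net}
\text{each elementary interval of volume $b^{-q}$ holds exactly $nb^{-q}$ points,}
\end{equation}
and each one of volume $b^{-q-1}$ holds at most $b^t$ points.
\end{definition}

Only \eqref{eq:net} will be used.

\subsection{Scrambling}

Owen's scrambling \cite{owen1995} uses independent uniform random permutations $\pi_{j,s}$ of $\{0,\dots,b-1\}$, one for each coordinate $j$ and each finite string $s$ of digits. In every point of the net, it replaces the base $b$ digits $a_1,a_2,a_3,\dots$ of the $j$th coordinate by
\[
\pi_{j,\varnothing}(a_1),\quad \pi_{j,a_1}(a_2),\quad \pi_{j,a_1a_2}(a_3),\quad\dots
\]
Two facts can be read off from this definition. First, the digits of any one scrambled point come from distinct permutations, so they are independent and uniform. We may therefore ignore the null event that some expansion ends in an infinite run of the digit $b-1$. Second, the permutations $\pi_{j,s}$ with $s$ of length less than $k$ act as a bijection on the strings of $k$ leading digits. Hence scrambling permutes the elementary intervals of each shape, and the scrambled points still satisfy \eqref{eq:net}.

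\section{Growth conditions}\label{sec:growth}

We work with the fast growth class of \cite{owh}, which is denoted there by $G_e(M,B,2)$.

\begin{definition}
For $0<M<1/2$ and $B>0$, let $G(M,B)$ consist of the functions $f$ on $\R^d$ such that, for every $\uu\subseteq1{:}d$, the derivative $\partial^{\uu}f$ is continuous and $|\partial^{\uu}f(\x)|\le Be^{M|\x|^2}$.
\end{definition}

Throughout, $0<M<1/2$ and $\alpha=1/2-M$. If $h/g\in G(M,B)$, then the product rule and the formula $\partial^{\uu}\varphi=\varphi\prod_{j\in\uu}(-x_j)$ give
\begin{equation}\label{eq:decay}
|\partial^{\uu}\his(\x)|\le Be^{-\alpha|\x|^2}\prod_{j\in\uu}(1+|x_j|),\qquad \uu\subseteq1{:}d .
\end{equation}
This decay is also the starting point of \cite[Section 5]{owh}. In view of it, we set $\his(\x)=0$ when a coordinate of $\x$ is infinite, so that \eqref{eq:estimator} is defined for all points of $[0,1]^d$.

\begin{lemma}\label{lem:identity}
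Let $h/g\in G(M,B)$, and define $w=(-1)^d(\partial^{1:d}\his/g)\circ F^{-1}$ on $(0,1)^d$. For any points $\y_1,\dots,\y_n\in[0,1]^d$,
\begin{equation}\label{eq:identity}
\widehat I_n(\his)-\E[h(W)]=\int_{(0,1)^d}w(\z)\Delta(\z)\,d\z .
\end{equation}
Moreover, for $p=1,2$,
\begin{equation}\label{eq:norm}
\|w\|_p^p\le B^p\prod_{j=1}^d\int_{\R}\frac{(1+|x|)^pe^{-p\alpha x^2}}{g_j(x)^{p-1}}\,dx .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:decay} and the fundamental theorem of calculus in each variable,
\[
\his(\x)=(-1)^d\int_{\R^d}\one\{\x<\bxi\}\,\partial^{1:d}\his(\bxi)\,d\bxi .
\]
This extends to infinite coordinates of $\x$ by taking limits. Average it over $\x=F^{-1}(\y_i)$, and subtract its expectation at $\x=\tau$. The left side becomes the error, because $\E[\his(\tau)]=\E[h(W)]$. The indicator becomes $\Delta(F(\bxi))$. The substitution $\z=F(\bxi)$, $d\z=g(\bxi)\,d\bxi$, gives \eqref{eq:identity}. The same substitution and \eqref{eq:decay} give \eqref{eq:norm}.
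\end{proof}

\section{The local discrepancy of a scrambled net}\label{sec:cov}

In this section $\y_1,\dots,\y_n$ is a scrambled $(\lambda,t,m,d)$-net in base $b$, and $q=m-t$. For a vector $\bl$ of positive integers, put
\[
r(\bl)=\max\{|\bl|_1-q,\,0\},\qquad \delta(\bl)=r(\bl)^d\,b^{d-q}.
\]

\subsection{A covariance bound}

We first bound $\Delta$ on a grid.

\begin{lemma}\label{lem:grid}
If $\vv\in[0,1]^d$ and each $v_j$ is a multiple of $b^{-\ell_j}$, then $|\Delta(\vv)|\le\delta(\bl)$.
\end{lemma}

\begin{proof}
The digits of $v_j$ split $[0,v_j)$ into elementary intervals of lengths $b^{-1},\dots,b^{-\ell_j}$, with at most $b$ of each length. So $[\boldsymbol0,\vv)$ splits into elementary intervals of shapes $\kk\le\bl$, with at most $b^d$ of each shape. Each piece contributes to $\Delta(\vv)$ its fraction of the points minus its volume.

By \eqref{eq:net}, a piece with $|\kk|_1\le q$ contributes zero. A piece with $|\kk|_1>q$ lies in an elementary interval of volume $b^{-q}$. Its fraction of the points and its volume then both lie in $[0,b^{-q}]$, so it contributes at most $b^{-q}$ in absolute value. There are at most $r(\bl)^d$ shapes of this second kind, since they satisfy $0\le\ell_j-k_j<r(\bl)$ for every $j$.
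\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:cov}
Let $\z,\z'\in[0,1)^d$, and suppose that for each $j$ the base $b$ digits of $z_j$ and $z_j'$ first differ at position $\ell_j$. Then
\[
\big|\E[\Delta(\z)\Delta(\z')]\big|\le\delta(\bl)^2 .
\]
\end{lemma}

\begin{proof}
Let $I_j$ and $I_j'$ be the elementary intervals of length $b^{-\ell_j}$ that contain $z_j$ and $z_j'$. They are disjoint. Let $\cF$ be generated by the permutations $\pi_{j,s}$ with $j\in1{:}d$ and $s$ of length less than $\ell_j$. Conditioning on $\cF$ fixes the first $\ell_j$ digits of every $y_{ij}$.

Given $\cF$, the indicator $\one\{y_{ij}<z_j\}$ is known unless $y_{ij}\in I_j$. The coordinates that land in $I_j$ are those whose unscrambled digits begin with one particular string $s_j$ of length $\ell_j$. Hence $\Delta(\z)$ depends only on the permutations $\pi_{j,s}$ with $j\in1{:}d$ and $s$ beginning with $s_j$. The same holds for $\Delta(\z')$, with strings $s_j'\ne s_j$ of the same lengths. These two families of permutations are disjoint, so
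\begin{equation}\label{eq:independent}
\E[\Delta(\z)\Delta(\z')\mid\cF]=\E[\Delta(\z)\mid\cF]\;\E[\Delta(\z')\mid\cF].
\end{equation}

To bound the first factor, round each $z_j$ at random to an endpoint $v_j$ of $I_j$, independently of everything else and so that $v_j$ has mean $z_j$. Write $\E_{\vv}$ for the average over this rounding. Given $\cF$, the coordinates of $\y_i$ are independent, and $y_{ij}$ is uniform on its elementary interval of length $b^{-\ell_j}$. Therefore
\[
\PP(y_{ij}<z_j\mid\cF)=\E_{\vv}\one\{y_{ij}<v_j\}.
\]
Indeed, both sides are $1$ if $y_{ij}$ is to the left of $I_j$, both are $0$ if it is to the right, and otherwise both equal the proportion of $I_j$ lying below $z_j$. Multiply over $j$, average over $i$, and subtract $\prod_jz_j=\E_{\vv}\prod_jv_j$. This gives
\[
\E[\Delta(\z)\mid\cF]=\E_{\vv}\Delta(\vv),
\]
which is at most $\delta(\bl)$ in absolute value by Lemma~\ref{lem:grid}. The second factor in \eqref{eq:independent} obeys the same bound, and taking expectations finishes the proof.
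\end{proof}

\subsection{Error analysis}

\begin{proposition}\label{prop:variance}
There is a constant $C$, depending only on $b$, $t$ and $d$, such that every $w\in L^2((0,1)^d)$ satisfies
\[
\E\bigg[\Big(\int_{(0,1)^d}w(\z)\Delta(\z)\,d\z\Big)^2\bigg]\le C\,\|w\|_2^2\,\frac{(\log n)^{d-1}}{n^3}.
\]
\end{proposition}

\begin{proof}
Put $K(\z,\z')=\E[\Delta(\z)\Delta(\z')]$. By Fubini's theorem, the symmetry of $K$, and the inequality $2|w(\z)w(\z')|\le w(\z)^2+w(\z')^2$, the left side is
\[
\iint w(\z)w(\z')K(\z,\z')\,d\z\,d\z'\le\|w\|_2^2\,\sup_{\z}\int|K(\z,\z')|\,d\z' .
\]
Fix $\z$. Almost every $\z'$ differs from $\z$ in all coordinates, and so determines a vector $\bl$ as in Lemma~\ref{lem:cov}. The points $\z'$ with a given $\bl$ share $\ell_j-1$ leading digits with $\z$ in coordinate $j$, so they fill a volume of at most $b^{d-|\bl|_1}$. We have $\delta(\bl)=0$ when $|\bl|_1\le q$. For each $r\ge1$, at most $(q+r)^{d-1}\le(q+1)^{d-1}r^{d-1}$ vectors $\bl$ have $|\bl|_1=q+r$. Lemma~\ref{lem:cov} now gives
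\begin{align*}
\int|K(\z,\z')|\,d\z'
&\le\sum_{r\ge1}(q+1)^{d-1}r^{d-1}\cdot b^{d-q-r}\cdot\big(r^db^{d-q}\big)^2\\
&=(q+1)^{d-1}\,b^{3d-3q}\sum_{r\ge1}r^{3d-1}b^{-r}.
\end{align*}
The series converges, $b^{-q}\le b^{t+1}/n$, and $q+1\le2\log_2n$.
\end{proof}

\begin{remark}
The proposition also reproves the bound of Owen \cite{owen1997b,owen2008} that is quoted in \cite{owh}. If all $\partial^{\uu}f$ are continuous on $[0,1]^d$, the Hlawka--Zaremba identity writes the quadrature error of $f$ as $\sum_{\uu\ne\varnothing}(-1)^{|\uu|}\int(\Delta\,\partial^{\uu}f)\,d\z_{\uu}$, with the coordinates outside $\uu$ set to $1$. Every coordinate projection of the net satisfies \eqref{eq:net}, so the proposition applies to each term. We do not need this below.
\end{remark}

\section{Importance sampling based methods}\label{sec:is}

We now deduce the three theorems of \cite[Section 5]{owh}, in the order in which they appear there.

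\subsection{Importance sampling based QMC methods}

The deterministic bounds of \cite{owh} are stated for the projected rule
\begin{equation}\label{eq:projected}
\widehat I_n^R(\his)=\frac1n\sum_{i=1}^n\his\circ P_R\circ F^{-1}(\y_i),\qquad R=1+\rho,\quad\rho=\sqrt{\frac{2\log n}{1-2M}} .
\end{equation}
We include this rule only in order to cover those statements. Here $P_R$ may be any coordinatewise map with $P_R(x)=x$ for $|x|\le\rho$ and $|P_R(x)|\ge\rho$ for $|x|>\rho$. The smoothed projection of \cite{owh} is one such map. Note that $e^{-\alpha\rho^2}=1/n$.

\begin{theorem}\label{thm:qmc}
Let $h/g\in G(M,B)$. There is a constant $C$, depending only on $M$ and $d$, such that for any point set
\[
\big|\widehat I_n(\his)-\E[h(W)]\big|\le CBD_n^*,\qquad
\big|\widehat I_n^R(\his)-\widehat I_n(\his)\big|\le\frac{2B}{n}.
\]
For low-discrepancy point sets, both rules thus have error $O(n^{-1}(\log n)^{d-1})$.
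\end{theorem}

\begin{proof}
The first bound follows from Lemma~\ref{lem:identity} with $p=1$. If $P_R(\x)\ne\x$, then both points have norm at least $\rho$, so $|\his|\le B/n$ at both by \eqref{eq:decay}. This gives the second bound.
\end{proof}

The corresponding rate in \cite[Section 5.1]{owh} is $O(n^{-1}(\log n)^{3d/2-1})$.

\subsection{Importance sampling based RQMC methods}

\begin{theorem}\label{thm:rqmc}
Let $h/g\in G(M,B)$, and suppose that
\begin{equation}\label{eq:tail}
\int_{\R}\frac{(1+|x|)^2e^{-(1-2M)x^2}}{g_j(x)}\,dx\le J<\infty,\qquad j\in1{:}d .
\end{equation}
If $\y_1,\dots,\y_n$ is a scrambled $(\lambda,t,m,d)$-net in base $b$, then
\[
\E\Big[\big(\widehat I_n(\his)-\E[h(W)]\big)^2\Big]\le CB^2J^d\,\frac{(\log n)^{d-1}}{n^3},
\]
where $C$ depends only on $b$, $t$ and $d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:identity}, the error equals $\int w\Delta$ with $\|w\|_2^2\le B^2J^d$. Apply Proposition~\ref{prop:variance}.
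\end{proof}

The theorem of \cite[Section 5.2]{owh} follows over its whole range of parameters.

\begin{corollary}\label{cor:owh}
Fix $k,M_1,B_1,M_2,B_2>0$. For a scrambled $(\lambda,t,m,d)$-net in base $b$, the following bounds hold uniformly over the pairs $(h,g)$ with $h/g\in G(M,B)$ that satisfy the stated condition.
\begin{itemize}
\item[(I)] If $1/g_j(x)\le M_1|x|^k+B_1$ for all $j$ and $x$, the MSE is $O(n^{-3}(\log n)^{(k+1)d})$.
\item[(II)] If $1/g_j(x)\le B_2e^{M_2|x|^k}$ for all $j$ and $x$, the MSE is
\[
O\bigg(n^{-3}(\log n)^d\exp\Big\{2dM_2\Big(\frac{3\log n}{1-2M}\Big)^{k/2}\Big\}\bigg).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Condition \eqref{eq:tail} holds with a uniform $J$ in case (I). It also does in case (II) if $k<2$, or if $k=2$ and $M_2<1-2M$. In these cases Theorem~\ref{thm:rqmc} gives a smaller bound than the one claimed. In the remaining cases the exponential factor in (II) is at least $n^6$ for large $n$. The claim is then trivial, because $|\his|\le B$ bounds the error by $2B$.
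\end{proof}

\subsection{The $t$-distribution as the IS density}

Finally we take
\begin{equation}\label{eq:t}
g_j(x)=c_{\nu_j}\big(1+x^2/\nu_j\big)^{-(\nu_j+1)/2},\qquad\nu_j>0,
\end{equation}
where $c_{\nu_j}$ is the normalizing constant. The growth condition can now be placed on $h$ itself.

\begin{theorem}\label{thm:t}
Let $0<M<1/2$ and $B>0$, and let $g$ be given by \eqref{eq:t}.
\begin{itemize}
\item[(I)] For low-discrepancy point sets, uniformly in $h\in G(M,B)$, the rule $\widehat I_n(\his)$ has error $O(n^{-1}(\log n)^{d-1})$, and the rule \eqref{eq:projected} has error $O(n^{-1}(\log n)^{\max\{d-1,1/2\}})$.
\item[(II)] For scrambled $(\lambda,t,m,d)$-nets in base $b$,
\[
\sup_{h\in G(M,B)}\E\Big[\big(\widehat I_n(\his)-\E[h(W)]\big)^2\Big]=O\big(n^{-3}(\log n)^{d-1}\big),
\]
with a constant depending only on $M$, $B$, $b$, $t$, $d$ and the $\nu_j$.
\end{itemize}
\end{theorem}

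\begin{proof}
Fix $M'\in(M,1/2)$. Each $1/g_j$ and its derivative grow polynomially. By the product rule, $h/g\in G(M',B')$ for some $B'$ that is the same for all $h\in G(M,B)$. Condition \eqref{eq:tail} also holds with $M'$ in place of $M$. Theorem~\ref{thm:rqmc} gives (II), and Theorem~\ref{thm:qmc} gives the first claim of (I).

The projected rule needs one more estimate, since its radius is defined with $M$ and not with $M'$. We have $|\his(\x)|=O\big(\prod_j(1+|x_j|)^{\nu_j+1}e^{-\alpha x_j^2}\big)$. If a node $\x=F^{-1}(\y_i)$ has $|x_j|>\rho$, then $\his$ is therefore $O(\rho^{\nu_j+1}/n)$ at both $\x$ and $P_R(\x)$. The fraction of such nodes is at most $\PP(|\tau_j|>\rho)+2D_n^*=O(\rho^{-\nu_j})$. Summing over $j$ gives
\[
\big|\widehat I_n^R(\his)-\widehat I_n(\his)\big|=O(\rho/n)=O\big(n^{-1}(\log n)^{1/2}\big).\qedhere
\]
\end{proof}

\begin{remark}
The theorem of \cite[Section 5.3]{owh} assumes $\nu_j\ge3$. Its powers of $\log n$ are $3d/2-1$ for the projected rule and $(\max_j\nu_j+2)d$ for the MSE. Since $\max\{d-1,1/2\}\le3d/2-1$ for all $d\ge1$, Theorem~\ref{thm:t} contains both parts of it.
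\end{remark}

\section{Conclusion}\label{sec:conclusion}

For integrands in the fast growth class, a product $t$ proposal turns the quadrature error into the integral of the local discrepancy against a square integrable function. Up to logarithmic factors, the local discrepancy of a scrambled net has size $1/n$, and its value at one point is correlated with its values only on a set of volume $1/n$. These two facts account for the order $n^{-3}$ of the MSE. Our constants grow quickly with $d$, and we have not tried to optimize them. Dimension-independent bounds, for other proposals and under further assumptions, are given in \cite{pan2025,pan2026}.

\end{document}
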